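# A fair-coin proof of the consistency of Bayesian learning with unobservable output

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghattas, Perera and Piccini showed that a Bayesian rule based on repeated weak tests recovers an unobservable label, and gave a number of tests sufficient for a prescribed error. We give a short self-contained proof of their theorem, including this number. Each label is compared with a fair coin instead of with the other label. One deterministic inequality shows that, after enough tests, the rule is right whenever the true label explains the results better than the coin does. The decision threshold is never computed and no concentration inequality is quoted.

**Keywords:** Bayesian Learning, Weak Classifiers, MAP, Likelihood Ratio.

## 1 Introduction

Suppose that the status of a patient cannot be observed, but that a test which is right more often than wrong can be repeated independently. One may declare the patient affected when the posterior probability of this event reaches a level $\eta$. The main theorem of Ghattas, Perera and Piccini [5, Theorem 4.2] says that this rule is consistent for every $\eta$, and that an explicit number $K(\varepsilon,\eta)$ of tests brings its error below $\varepsilon$. This is the theorem we prove. It concerns the rule with the true parameters, and does not depend on the results of [5] on their estimation.

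The proof in [5] turns the rule into a threshold on the number of positive tests, locates this threshold by Jensen's inequality, and applies Bernstein's inequality on each side. The shortest earlier argument we know for such problems is the Bhattacharyya square-root bound [7], which Kontorovich and Avital [8] apply to binary experts when $\eta=1/2$. It proves consistency, but its direct use does not give $K(\varepsilon,\eta)$ for general $\eta$ (see Section 4). Chernoff's version with an adjustable exponent [2], used for related problems in [4, 9], leaves an exponent to choose and a two-parameter coefficient to estimate.

We exploit instead the fact that, for a weak classifier, a fair coin lies between the two possible laws of a test. Comparing a likelihood with a reference law is an old idea, found in the threshold decoding of Feinstein [3] and Shannon [10]. The square root in Lemma 3.1(2) is the classical device of [1, 7]. What we add is inequality (3), which we have not found elsewhere, and which makes the comparison with the coin sufficient.

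Section 2 recalls the classifier. Section 3 contains the whole proof. Section 4 gives examples concerning the constant $K$, whose printed definition has misprints, and Section 5 discusses the result.

## 2 The MAP classifier

### 2.1 Notations and definitions

Let $(X_i,Y_i)$, $i\ge1$, be iid with values in $S_X\times\{0,1\}$, where $S_X$ is finite, and write $p(y|x)=P(Y_1=y\mid X_1=x)$. Individuals are tested independently of one another. Given $X_i=x$ and $Y_i=y$, the results of the successive tests on individual $i$ are independent. Each is wrong with probability $\alpha(x)$ if $y=0$, and with probability $\beta(x)$ if $y=1$.

Let $m$ and $M$ be the smallest and the largest of all the numbers $\alpha(x),\beta(x)$. The weak learning assumption is $0<m\le M<1/2$. We set
$$\delta=\tfrac12-M .$$

### 2.2 Constructing the classifier

Let $z$ be the number of positive results among $k\ge1$ tests on an individual with $X_i=x$. The function
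$$f(s)=(2s)^z(2-2s)^{k-z},\qquad 0<s<1,$$
is the likelihood of a coin of bias $s$ divided by that of a fair coin. On this scale the two labels have likelihoods
$$L_0=f(\alpha(x)),\qquad L_1=f(1-\beta(x)).$$
For $0<\eta<1$, the classifier of [5] is
$$\hat Y_i^{(k)}=1\iff \frac{L_1}{L_0}\ge\tau(x),\qquad \tau(x)=\frac{p(0|x)\,\eta}{p(1|x)\,(1-\eta)}. \tag{1}$$
The convention for ties will not matter. We assume $0<p(1|x)<1$, since at any other $x$ the posterior rule never errs.

## 3 Consistency of the MAP classifier

We first recall the constants of [5], which enter only in the last part of the proof. With $D(p,q)=\log\frac{(1-p)(1-q)}{pq}$, set
$$C(p,q,\tau)=\frac{\log\tau}{D(p,q)},\qquad A(p,q)=\frac{\log\frac{p}{1-q}}{D(p,q)}+1-p .$$
Let $C_{m,M}(\tau)$ be the maximum of $C$, and $a=a_{m,M}$ the minimum of $A$, over $p,q\in[m,M]$. This minimum is positive: $A$ is continuous, $D>0$, and the inequality $s\log(s/t)>s-t$ for $s\ne t$ gives
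$$AD=(1-p)\log\tfrac{1-p}{q}+p\log\tfrac{p}{1-q}>0 .$$
For $0<\varepsilon\le1$, let $k_{m,M}(\varepsilon,\tau)$ be the least integer $k$ such that
$$k>\frac{2C_{m,M}(\tau)}{a}\qquad\text{and}\qquad k>\frac{6+4a}{3a^2}\,\log\frac1\varepsilon, \tag{2}$$
and let
$$K(\varepsilon,\eta)=\max_{x\in S_X}\,\max\big\{k_{m,M}(\varepsilon,\tau(x)),\ k_{m,M}(\varepsilon,1/\tau(x))\big\}.$$
This is the constant of [5] with its misprints corrected. Section 4 shows that two of the corrections are necessary, and that the theorem holds with or without the third.

**Lemma 3.1:** *Let $x\in S_X$ and $y\in\{0,1\}$.*

1. *If $L_y>1$, then $L_{1-y}\le(1-4\delta^2)^k$.*
2. *Given $X_1=x$ and $Y_1=y$, the event $L_y\le1$ has probability at most $(1-\delta^2)^{k/2}$.*

*Proof:* 1) Since $\log f$ is concave, $f$ is bounded below on any interval by the smaller of its two endpoint values. Now $f(1/2)=1$, $M\in[\alpha(x),1/2]$ and $1-M\in[1/2,1-\beta(x)]$. Hence
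$$\min(L_0,1)\,\min(L_1,1)\ \le\ f(M)\,f(1-M)\ =\ (1-4\delta^2)^k. \tag{3}$$
The right side is less than 1, so the claim follows.

2) Let $p\le M$ be the probability that a test is wrong. Then $L_y$ is a product of $k$ independent factors, each equal to $2p$ with probability $p$ and to $2(1-p)$ otherwise. Therefore
$$P(L_y\le1)\le E\,L_y^{-1/2}=\Big(\sqrt{\tfrac p2}+\sqrt{\tfrac{1-p}2}\Big)^k=\Big(\tfrac12+\sqrt{p(1-p)}\Big)^{k/2}\le(1-\delta^2)^{k/2}, \tag{4}$$
because $p(1-p)\le\frac14-\delta^2\le(\frac12-\delta^2)^2$. $\square$

**Theorem 3.2** ([5, Theorem 4.2]): *Let $0<\eta<1$ and $R_n^{(k)}=\frac1n\sum_{i=1}^n1_{\{\hat Y_i^{(k)}\ne Y_i\}}$. Then:*

1. *$P(\hat Y_1^{(k)}=Y_1)\to1$ as $k\to\infty$.*
2. *For each $n$, $R_n^{(k)}\to0$ in $L^1$ and almost surely as $k\to\infty$. If $k\ge K(\varepsilon,\eta)$, then $\|R_n^{(k)}\|_1<\varepsilon$.*

*Proof:* Suppose that $k$ is so large that
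$$\max\{\tau(x),1/\tau(x)\}\le(1-4\delta^2)^{-k}\quad\text{for all }x\in S_X. \tag{5}$$
If $L_y>1$, part 1 of the lemma gives $L_y/L_{1-y}>(1-4\delta^2)^{-k}$, so rule (1) outputs $y$. An error thus requires the true label $y$ to have $L_y\le1$. By part 2,
$$\|R_n^{(k)}\|_1=P(\hat Y_1^{(k)}\ne Y_1)\le(1-\delta^2)^{k/2}. \tag{6}$$
This proves all the limits. The almost sure one holds because $E\sum_kR_n^{(k)}<\infty$.

It remains to check that $k\ge K(\varepsilon,\eta)$ is large enough. Put $\lambda=\frac{1+2\delta}{1-2\delta}$. Taking $p=q=M$ gives $a\le\delta$ and $2C_{m,M}(\tau)\ge\log\tau/\log\lambda$. The first condition in (2) therefore yields
$$\frac{\log\tau}{k}<\delta\log\lambda=\sum_{j\ge1}\frac{(2\delta)^{2j}}{2j-1}\le\sum_{j\ge1}\frac{(2\delta)^{2j}}{j}=-\log(1-4\delta^2). \tag{7}$$
Applied to $\tau=\tau(x)^{\pm1}$, this gives (5). The second condition yields $k>2\delta^{-2}\log(1/\varepsilon)$, so the bound (6) is at most $e^{-k\delta^2/2}<\varepsilon$. $\square$

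**Corollary 3.3** ([5, Corollary 4.1]): *If $k\ge K(\varepsilon,\eta)$, then $P(\limsup_nR_n^{(k)}\ge\varepsilon)=0$.*

*Proof:* As in [5], apply the strong law of large numbers to the iid indicators of error, whose mean is less than $\varepsilon$. $\square$

## 4 Examples

Nothing in this section is used in the proof above.

### 4.1 The direct square-root bound does not give $K$

Let $S_X$ be a single point, with $\alpha=\beta=M$ and $p(1|x)=1/2$. Applied directly to the two labels, the Bhattacharyya argument bounds the error by
$$\tfrac12\big(\tau^{1/2}+\tau^{-1/2}\big)(1-4\delta^2)^{k/2}.$$
Fix $\varepsilon<1/2$, let $k=k_{M,M}(\varepsilon,1)$, and choose $\eta$ so that $\log\tau=(k-1)\delta\log\lambda$. Then $K(\varepsilon,\eta)=k=O(\delta^{-2})$ as $\delta\to0$. The two series in (7) differ by $O(\delta^4)$, so $\tau(1-4\delta^2)^k\to1$. The direct bound is thus at least $1/2-o(1)$, whereas (6) is below $\varepsilon$.

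### 4.2 The printed definition of $K$

The definition printed in [5] differs from ours in three places.

**(a)** The definition of $k_{m,M}$ has $3a$ where (2) has $3a^2$. The proof in [5] uses $3a^2$, and the theorem is false with $3a$.

Indeed, take the one-point model above with $\delta=0.01$, $\eta=1/2$ and $\varepsilon=e^{-2}$. The printed value is $K=403$. Let $u,v$ be the laws of $z$ under the two labels. The error is $\frac12\sum\min(u,v)$, and by Cauchy–Schwarz
$$(1-4\delta^2)^k=\Big(\sum\sqrt{uv}\Big)^2\le\sum\min(u,v)\sum\max(u,v)\le2\sum\min(u,v).$$
At $k=403$ the error is therefore at least $\frac14(1-403\cdot0.0004)>0.2>\varepsilon$.

**(b)** Formula (16) of [5] writes $k_{1-M,1-m}(\varepsilon,\tau(x))$ for the number obtained by exchanging the labels. That exchange swaps $p$ and $q$ and leaves $[m,M]$ unchanged. On $[1-M,1-m]$ the function $A$ is negative, and the literal statement is false even after (a) is corrected.

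Take two equally likely points with $p(1|x)=1/2$, having $\alpha=\beta=0.1$ at the first and $\alpha=\beta=0.4$ at the second. Fix $\varepsilon=1/4$ and let $\tau=\eta/(1-\eta)\to\infty$. Since $C_{0.6,0.9}(\tau)=-\log\tau/(2\log9)$ and $a_{0.6,0.9}\le-0.4$, the literal $K$ is eventually at most $2\log\tau$. With $K$ tests at the second point, $L_1/L_0\le1.5^K<\tau$. The rule always answers 0 there, so its error is at least $1/4$.

**(c)** Put $r=p(0|x)/p(1|x)$. Formula (16) of [5] has the argument $r(1-\eta)/\eta=r^2/\tau(x)$ where the proof in [5] has $1/\tau(x)$. We followed the proof, but the theorem also holds with the displayed argument.

To see this, fix $x$ and put $\tau=\tau(x)$, $B=(1-4\delta^2)^{-k}$ and $\gamma=(1-\delta^2)^{k/2}$. As before $\gamma<\varepsilon$, and (7) now gives $\tau\le B$ and $r^2\le\tau B$. If $\tau B\ge1$, the proof of (6) applies at $x$ unchanged.

Otherwise $c=\sqrt{\tau B}$ satisfies $r\le c<1$. An error on label 0 requires $L_0\le L_1/\tau$, hence $L_0\le c^{-2}$ by Lemma 3.1(1). By the moment bound in (4), this has probability at most $\gamma/c$. An error on label 1 requires $L_1\le\tau L_0$, which has probability at most $\tau=c^2/B\le c\gamma$. The error at $x$ is therefore at most
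$$\gamma\Big(\frac{p(0|x)}c+c\,p(1|x)\Big)=\gamma\Big(1-p(1|x)(1-c)\big(1-\tfrac rc\big)\Big)\le\gamma<\varepsilon .$$

## 5 Discussion

The proof rests on the two lines (3) and (4). The first removes the wrong label, the prior and the level $\eta$ from the problem. What remains involves a single error rate, and one expectation handles false positives and false negatives together.

The argument also gives more than the original statement. The bound (6) holds conditionally on each $(x,y)$. Neither it nor condition (5) involves $m$, whereas for fixed $M$ and $\varepsilon<1$ the number $K(\varepsilon,\eta)$ tends to infinity as $m\to0$, because $a\le A(m,M)\to0$. Moreover the exceptional event $\{L_y\le1\}$ does not depend on $\eta$, so outside it the rule is correct simultaneously for all levels satisfying (5).

We do not claim that (6) has the best exponent for a fixed $\eta$. For $\eta=1/2$ a sharper bound is given in [8], and the exact exponent is governed by the Chernoff information [2, 4].
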